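# Multi-Player Bandits: How Much Churn Can $K$ Arms Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic multi-player bandits in which any number of anonymous players enter and leave without notice. There is no global clock, and a player learns about an arm only by playing it. If $x$ players take part during $T$ rounds, one might expect sub-linear regret whenever $x=o(T)$. We show that this is false and find the true limit. For every fixed number $K$ of arms, the critical value of $x$ is $T/(\log T)^{1/K}$, up to powers of $\log\log T$. Below it, a new algorithm called Relay Trekking has sub-linear regret, with no assumption on the reward gaps or on the number of simultaneous players. Above it, every algorithm has linear regret, even if the rewards are known.

## I. Introduction

Multi-player bandits model devices that share wireless channels without a controller. Devices that pick the same channel collide and earn nothing. In an ad hoc network the devices also come and go, and a basic question is how much of this *churn* a decentralized algorithm can tolerate.

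Hanawal and Darak [1] approach the question through trekking, in which each player keeps looking for a better free arm and nobody counts the players. They obtain regret $\tilde O(\sqrt{xT})$ with a global clock. They obtain $O(\sqrt{xT})$ without a clock if players can sense an arm before playing it. The second bound is sub-linear whenever the churn is. Both analyses assume at most $K$ players at a time, and a remark in [1] suggests that any surplus players should quit.

In a dense network, surplus players are the normal case. They should not quit, since the current users of the arms may leave first. But without sensing, checking an occupied arm causes a collision, and without a clock the checks cannot be confined to agreed rounds. We determine how much churn can be tolerated in this setting.

- We give an algorithm, Relay Trekking (RT), with regret $O(T/\log\log T)$ whenever $x\le T(\log T)^{-1/K}(\log\log T)^{-8}$.
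- We prove that every algorithm has regret $\Omega(T)$ on some schedule with $x=O\big(T(\log T)^{-1/K}(\log\log T)^{3}\big)$. The players may use unlimited memory and may signal through collisions.

Informally, a waiting player must retry at each of about $\log T$ time scales, and these retries can jam an arm. A second arm, tried $b$ times less often, remains usable for longer and can tell newcomers which scales to skip. With $K$ arms this works once $b^K\approx\log T$, at a cost of about $b$ rounds per player.

### A. Related Work

Dynamic populations were studied in [1]–[3]. Boursier and Perchet [4] developed communication through collisions for synchronized players, and also treated players who enter late but never leave. Fan et al. [5] allow entries and departures without a clock. Their regret is $O(\sqrt{T\log T}+\log T/\Delta^2)$ for a fixed number of players and minimum gap $\Delta$, with at most $K/2$ players present at once. Recent work on dynamic matching markets [6] allows at most $K$. Lugosi and Mehrabian [7] treat more players than arms in the static case. To our knowledge, the tolerable churn for an unrestricted population has not been determined before.

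The closest techniques come from contention resolution, where a station leaves after one success. Backoff protocols are unstable under Poisson arrivals [8]. For memoryless protocols on one channel, De Marco, Kowalski and Stachowiak [9] and Cai et al. [10] prove super-linear latency bounds. We borrow their idea of starting a jam with fresh arrivals, and the idea in [10] of sustaining it with doubly logarithmic contention. Our lower bound must also handle several arms and arbitrarily correlated retries.

A $K$-th root of a logarithm, obtained by staggering transmission probabilities across channels, appears in the wake-up upper bound of Chlebus, De Marco and Kowalski [11]. There, stations use all channels at once and a single success ends the task. RT uses similar staggering. We also use confidence indices [12], challenge and response with nonces [13], and an intermediate-size cluster argument from bootstrap percolation [14].

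**Organization of the paper:** Section II gives the model. Section III presents RT and its guarantee, Section IV the lower bound, and Section V our conclusions. All proofs are in the appendix.

## II. Problem Setup

There are $K\ge1$ arms. Arm $k$ gives i.i.d. rewards in $[0,1]$ with unknown mean $\mu_k$. A *schedule* consists of $x$ players, where player $j$ is present in rounds $s_j,\dots,e_j\in[T]$. It is fixed in advance and unknown to the players. The number $N_t$ of players present in round $t$ is unrestricted.

In each round a player pulls one arm or idles. A pull is *clear* if nobody else pulls that arm, and otherwise it *collides* and earns zero. A player who pulls observes her reward and whether she collided. A player who idles observes nothing.

All players run the same algorithm with independent private coins. A player knows her *age* $t-s_j+1$, but not $t$. Writing $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means, the regret is
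$$R=\sum_{t=1}^T\ \sum_{k\le\min(N_t,K)}\mu_{(k)}-\mathbb E[\text{total reward}].$$
Throughout, $K$ is fixed, $T$ is large, and implicit constants depend only on $K$.

## III. Relay Trekking Algorithm

### A. RT Algorithm

The inputs are $K$ and any common value $\Lambda\in[\log_2T,\,2\log_2T]$. Set
$$b=\Lambda^{1/K},\qquad \ell=\lceil\log_2(\Lambda+1)\rceil,\qquad H=\lceil b\ell^4\rceil .$$
A player enters as a *guest*. Once she is *seated* on an arm, she is an *owner* until she leaves. An arm without an owner is *free*. Owners trek towards better free arms. They also relay the ages of old guests to young ones, who then retry as rarely as the old ones do. There are three primitives.

**Knock.** A guest pulls an arm in three consecutive rounds. She is seated there if all three pulls are clear.

**Visit.** An owner of arm $h$ visits arm $k\ne h$ as follows. For each of the $\lceil\log_2K\rceil$ binary digits of $k-1$, she pulls $h,k,h$ if the digit is 0 and $h,h,k$ if it is 1. She finishes with $h,k,k$. A visit takes $L=3(\lceil\log_2K\rceil+1)$ rounds.

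**Word.** A word has four fields, in this order: *type* (2 bits), *value* ($\ell$ bits), *nonce* ($4\ell$ bits) and *echo* ($4\ell$ bits). Unused fields are zero. Encode each 0 as $101$ and each 1 as $110$, and form the string
$$1^{L+1}\ 0\ (\text{encoded fields})\ 10\ 1^{L+1}.$$
Its length is $n=\Theta(\ell)$. A player *sends* it by pulling on the 1s and idling on the 0s. A player *listens* by pulling in every round and reading collisions as 1s. Fresh nonces are uniformly random.

> **Subroutine: Guest.** Keep a *credited age* $\alpha$, which starts at 1 and grows by 1 each round. The guest's *rate* is $q=\ell^2/\alpha$. If her true age exceeds $H$ and she is not in a call, she starts a call on arm $k$ with probability $qb^{1-k}$, for $k\in[K]$. Outside calls she idles. A *call* on arm $k$ runs as follows.
>
> 1. Knock. If seated, stop.
> 2. Send a type-1 word with a fresh nonce, then listen for $n$ rounds. Stop unless the result is a type-2 word that echoes this nonce.
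> 3. *Accept* its value $v$ and set $\alpha\leftarrow\max(\alpha,2^v)$. Send a type-3 word that echoes its nonce and has value $\lfloor\log_2(\text{true age})\rfloor$.
> 4. If $k=1$, then with probability $1/\ell$ make a *closing knock* on a uniformly random arm.

> **Subroutine: Owner.** Let the *tenure* $a\ge1$ count the rounds since she was seated. When not in an exchange or a visit, she acts as follows.
>
> 1. If her last $n+3$ rounds were ordinary pulls and the last $n$ of them read as a type-1 word, start an *exchange*. Send a type-2 word with a fresh nonce, echoing the nonce just heard. Its value is the largest value she accepted in the last $H$ rounds, or 0 if there is none. Then listen for $n$ rounds. If the result is a type-3 word that echoes her nonce, *accept* its value.
> 2. Otherwise, if $K\ge2$, visit a uniformly random other arm $k$ with probability $a^{-1/2}$. *Move* from her arm $h$ to $k$ if all her pulls of $k$ are clear and $U_k>U_h+1/\ell$ held at the start of the visit.
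> 3. Otherwise make an *ordinary pull* of her own arm.

An owner records the reward of a clear ordinary pull only if her previous round was also a clear ordinary pull. If $\hat\mu_{k,i}$ is the mean of the first $i$ of her $n_k$ records for arm $k$, her index is
$$U_k=\min\Big\{1,\ \min_{1\le i\le n_k}\Big(\hat\mu_{k,i}+\sqrt{\log(a+1)/i}\Big)\Big\}.$$
The nonces are needed because players who leave in mid-call can jointly imitate a word. A false value could then silence a guest for the rest of the game.

### B. Analysis of RT Algorithm

**Theorem 1.** *For all reward distributions and every schedule with*
$$x\le\frac{T}{(\log T)^{1/K}(\log\log T)^{8}},$$
*RT has regret $R=O(T/\log\log T)$.*

The proof is an induction over the arms. Arm $K$ is called so rarely that it is usually uncongested. While arm $k$ is uncongested, its owner relays ages until arm $k-1$ is uncongested too. A covering argument then shows that the relayed ages seldom keep a guest away from a free arm.

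## IV. A Limit for All Algorithms

**Theorem 2.** *For each $K$ there are $c,C>0$ such that the following holds for all large $T$. Suppose every clear pull earns reward 1. For every algorithm, even one that knows $T$ and the rewards, some schedule satisfies*
$$x\le\frac{C\,T(\log\log T)^{3}}{(\log T)^{1/K}}\qquad\text{and}\qquad R\ge cT .$$

The proof examines a player who has seen only collisions. Either she has a long silent period, which the schedule exploits by leaving her alone, or there is a range of ages in which she keeps returning to the same set of arms. In the second case, sparse bursts of such players jam those arms.

**Corollary.** *Over schedules with $x\le T/(\log T)^\beta$, the minimax regret is $o(T)$ if $\beta>1/K$ and $\Theta(T)$ if $\beta<1/K$.*

**Comparison with trekking.** By Theorem 2, the $O(\sqrt{xT})$ guarantee of [1] is impossible once the clock, sensing and the bound on $N_t$ are all removed. The obstacle lies entirely in a player's first contact with the network, because the proof assumes nothing about her behavior after her first clear pull.

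## V. Conclusions and Future Directions

Without a clock or sensing, $K$ arms can absorb $T/(\log T)^{1/K+o(1)}$ players in $T$ rounds, and no more. The result is asymptotic, and we make no claim about RT at practical horizons. The exact power of $\log\log T$ remains open, as does the case of growing $K$. RT needs $\log T$ to within a factor of two, and we do not know whether the same threshold can be reached without this input.

## Appendix

### Proof of Theorem 1

The hypothesis gives $x=O(T/(b\ell^8))$. An *excursion* is a call or a visit. A round is *calm* if no excursion or exchange is in progress, and rounds outside $[T]$ count as calm. A round is a *deficit round* if it starts with both a guest and a free arm. Let $Y$ be the number of rounds that are not calm, and $F$ the number of deficit rounds.

**Lemma 1.** *No arm ever has two owners.*

**Proof:** Suppose $j$ acquires arm $k$ at the end of round $t$, while $i$ owned it at the start of that round. Player $j$ pulled $k$ alone in rounds $t-1$ and $t$. So $i$ owned $k$ in both rounds and pulled it in neither.

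A word has no two consecutive 0s. Hence these are the last two rounds of a visit by $i$ to some $k'\ne k$. Then $i$ pulled $k$ in round $t-2$, so $j$ was not knocking. Thus the two players made simultaneous visits to $k$ and $k'$. At a digit where $k-1$ and $k'-1$ differ, both pulled $k$ in the same round, a contradiction. ∎

A value accepted by a player is *forged* unless it was sent in reply to her own preceding word. A guest is *misled* if she accepts a forged value, or accepts a relayed value that was forged when the owner accepted it.

**Lemma 2.** *Each player is ever misled with probability $O(1/\Lambda)$.*

**Proof:** Suppose $X$ sends a word with a fresh nonce during an interval $I$, and stays to listen to the reply. Fix the past and all randomness except this nonce. The other players use their observations only in the following tests. Each test fails, whatever the nonce, if it involves a round of the nonce field on this arm.

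- A knock, a visit or the recording of a reward would need two consecutive clear pulls inside $I$. These do not exist.
- A window of $n$ rounds other than $I$ would contain $L+1$ consecutive 1s that are neither its first nor its last $L+1$ symbols. No word does.

The only remaining test is reading $I$ itself as a word. At most one player $X'$ can pass it, since two listeners would hear only 1s, and her identity does not depend on the nonce. Other pulls can only turn 0s into 1s, and every encoded bit has exactly two 1s. So any word that $X'$ reads is the word that $X$ sent.

If $X'$ replies and stays through her value field, the same argument shows that $X$ can accept only that value. Otherwise no echo of the nonce is ever sent. Then $X$ hears one of two fixed strings, according to whether $X'$ began to reply, and each string echoes at most one nonce. So a forgery has conditional probability at most $2^{1-4\ell}\le2\Lambda^{-4}$.

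A value relayed to a call starting in round $t$ was accepted during $[t-H,t)$. Some owner accepts a forgery in that interval with probability $O(H\Lambda^{-4})$. Given the past, a guest starts a call with probability at most $K\ell^2/\text{age}$. Summing over her ages gives $O(\ell^2\Lambda\cdot H\Lambda^{-4})=O(1/\Lambda)$. ∎

Put $w=7n$, which exceeds the length $3n+6$ of the longest call. Let $\pi_t$ be the probability, given the history before round $t$, that all rounds in $[t-w,t+w]$ are calm. Then
$$\mathbb E\sum_t(1-\pi_t)\le(2w+1)\,\mathbb EY.\tag{1}$$

**Lemma 3.** *(a) Given the past, and given that a particular player starts a particular excursion in round $t$, with probability at least $\pi_t$ nobody else starts one in $[t,t+w]$.*

*(b) Suppose a guest calls an arm whose owner has just made $n$ clear ordinary pulls. If both stay, the owner starts no visit, and no third player pulls the arm, then each accepts the other's value. We call this a handshake.*

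**Proof:** (a) Draw a uniform coin in advance for each player and round. A player starts an excursion only if her coin is below a threshold, and this threshold evolves deterministically as long as she makes no call. If the window is calm, all coins of the other players in it exceed their thresholds. That event is independent of the chosen player's coins.

(b) The owner hears $0^n111$ followed by the type-1 word. Every word begins with $1^{L+1}0$, so the first window that she reads as a word is the correct one. The two replies then arrive intact. ∎

**Lemma 4.** *Each player moves $O(\ell^2)$ times, and $R=O(\mathbb EF+\ell\,\mathbb EY+T/\ell)$.*

**Proof:** New records can only lower an index. Between tenures $a$ and $a'$, each index therefore increases in total by at most $\frac12\log\frac{\log(a'+1)}{\log(a+1)}$. Define the *gain* of a move as $U_k-U_h$ at the start of the visit. By telescoping, the gains of the moves begun in this period sum to at most 1 plus the total decrease of all indices. This is at most
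$$1+K+\frac K2\log\frac{\log(a'+1)}{\log(a+1)}.\tag{2}$$
Over a whole stay, (2) is $O(\ell)$. Each gain exceeds $1/\ell$, which proves the first claim.

For the regret, discard the deficit rounds, the rounds that are not calm, and the rounds that follow the latter. This costs at most $K(F+2Y)$. In a remaining round, either every arm is owned and there is no regret, or every player is an owner. In the second case the regret is at most the sum over owners of $(\max_{k\text{ free}}\mu_k-\mu_h)^+$, where $h$ is the owner's arm.

Fix an owner. Her final tenure $A$ is determined when she is seated. By Hoeffding's inequality, the bounds $|\hat\mu_{k,i}-\mu_k|\le\sqrt{\log(a+1)/i}$ all hold at tenure $a$, except with probability at most $2K/(a+1)$. When they hold, her term is at most
$$g_t+\min\Big\{1,\,2\sqrt{\log(A+1)/n_h}\Big\},\qquad g_t:=\Big(\max_{k\text{ free}}U_k-U_h\Big)^+ .$$
She records a reward in every remaining round. So the second summand and the confidence failures contribute $O(\sqrt{A\log(A+1)})$.

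To sum $g_t$, set aside her first $\sqrt A$ rounds, her last $L$ rounds, and the rounds with $g_t\le1/\ell$. In any other round, Lemma 3(a) shows that she begins a move of gain $g_t$ with probability at least $\pi_t/(K\sqrt A)$. By (2), the gains after tenure $\sqrt A$ total $O(1)$. Hence these rounds satisfy $\mathbb E\sum g_t\pi_t=O(\mathbb E\sqrt A)$.

Now use $g_t\le g_t\pi_t+(1-\pi_t)$ and (1), and sum over the owners. Since $\sum_jA_j\le KT$, the Cauchy–Schwarz and Jensen inequalities give
$$\sum_j\sqrt{A_j\log(A_j+1)}\le\sqrt{KTx\log(1+KT/x)}=O(T/\ell).$$
This proves the second claim. ∎

**Lemma 5.** $\mathbb EY=O(T/\ell^2)$.

**Proof:** Let $\delta=\ell^{-3}$ and $\zeta=1/(16b\ell^5)$. The *load* of a set of guests is the sum of their rates. Divide time into blocks of $H$ rounds. Let $P_i$ be the load of all guests in the first round $t_i$ of block $i$, and put
$$M_k=\mathbb E\,\#\{i:P_i>\delta b^{k-1}\}.$$

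*Step 1: the base case.* Call a round $t$ *sparse* if, for every $m\ge1$, at most $\zeta m$ players enter in $(t-m,t]$. Then nobody enters in $(t-3H,t]$. Choosing violating intervals greedily from the right covers all other rounds by at most $x$ disjoint intervals of total length at most $x/\zeta$. So only $O(x\ell)$ of the $t_i$ are not sparse.

In a sparse round, $\alpha\ge\text{age}$ and summation by parts bound the total load by $\ell^2\zeta(1+\log T)\le\delta b^{K-1}$. Thus $M_K=O(x\ell)$.

*Step 2: informed guests.* Fix $k\ge2$ and put $\theta=\delta b^{k-2}/4$. Call a guest $j$ *informed* if the guests of age greater than $4\alpha_j$ have load at most $\theta$. That set only shrinks and rates only fall, so an informed guest stays informed.

In a sparse round, let $\alpha^*$ be the least credited age of an informed guest. Guests older than $4\alpha^*$ have load at most $\theta$. There are at most $4\alpha^*\zeta$ other informed guests, each of rate at most $\ell^2/\alpha^*$. So the informed load is at most $\theta+4\ell^2\zeta\le2\theta$. Consequently, the total load in a sparse round can exceed $\delta b^{k-2}$ only if the uninformed load exceeds $\theta$.

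By *progress* we mean a seating, a move, or a guest becoming informed. By Lemma 4, it occurs $O(x\ell^2)$ times. Call block $i$ *ready* if:

- $t_{i+1}$ is sparse and nobody leaves in block $i$;
- nobody was seated in block $i-1$; and
- $P_i\le\delta b^{k-1}$.

Readiness is determined before the block starts. The expected number of blocks that are not ready is at most $M_k+O(x\ell)$.

*Step 3: one handshake.* Consider a ready block. All its guests are older than $H$, so each has rate at most $1/(b\ell^2)=o(\theta)$. We may pretend that players seated in this block make no visits, as this changes the process only after progress.

Cut the block into pieces of $3w$ rounds. Condition on the history before a piece, and let $G$ be any set of guests with load greater than $\theta$. We claim that, with probability $\Omega(w\delta/b)$, the piece contains either progress or a handshake on arm $k$ by a member of $G$.

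An *interference* is the start of a visit, of a closing knock, or of a call on arm $k$. In each round, a visit starts with conditional probability at most $K/\sqrt H$, and a call on $k$ with conditional probability at most $\delta$. Two guests listening on one arm hear only 1s while they overlap. So acceptances by guests on an arm are at least $n-L-1$ rounds apart, and a piece has $O(1)$ acceptances and $O(1)$ opportunities for a closing knock. The expected number of interferences in a piece is therefore $o(1)$.

Each guest starts a call in the first $w$ rounds with probability $o(1)$. Let $G'$ consist of the members of $G$ who neither start a call nor accept a value in those rounds. By Markov's inequality, with probability $1-o(1)$ those rounds have no interference and $G'$ has load at least $\theta/2$. Unless progress has occurred, the owner of $k$, if there is one, has then just made $n$ clear ordinary pulls. No member of $G'$ is in a call.

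For $j\in G'$ and a round $u$ in the middle third of the piece, consider the event that $j$ starts her next call in round $u$, on arm $k$, and that no other interference occurs in the piece. Its probability is $(1-o(1))q_jb^{1-k}$. These events are disjoint, and each gives a seating or, by Lemma 3(b), a handshake. Their probabilities sum to $\Omega(w\theta b^{1-k})=\Omega(w\delta/b)$, as claimed.

*Step 4: the relay.* The uninformed load does not increase during a ready block. While it exceeds $\theta$, apply Step 3 to each piece, with the following choices of $G$.

- In the first half of the block, $G$ consists of the guests $g$ such that the guests strictly older than $g$ have load at most $\theta$. This set has load greater than $\theta$.
- In the second half, $G$ consists of the uninformed guests.

Each half has $\Omega(H/w)$ pieces, and $H\delta/b\ge\ell$. So, except with probability $e^{-\Omega(\ell)}$, there is progress, or the uninformed load falls to $\theta$ or less, or both halves contain a handshake with the same owner.

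In the last case, let $g$ report at age $a>H$ in the first handshake. The guest $j$ of the second handshake obtains $\alpha_j>a/2$, at a time when $g$ has age less than $2a<4\alpha_j$. Every guest older than $4\alpha_j$ is then strictly older than $g$. So $j$ becomes informed, which is progress. With Step 2, this gives
$$M_{k-1}\le M_k+O\big(x\ell^2+e^{-\Omega(\ell)}T/H\big).$$
Hence $HM_1=O(T/\ell^2)$.

*Step 5: counting rounds.* Calls begun in blocks with an entry or with $P_i>\delta$ occupy $O(H(x+M_1))$ rounds in expectation. Other calls occupy $O(\delta nT)$ rounds, and visits occupy $O(\sqrt{xT})$. Each exchange is preceded by $n$ ordinary pulls of its owner, at least half of which collide with an excursion. So exchanges increase the total by at most a constant factor. All these terms are $O(T/\ell^2)$. ∎

**Lemma 6.** $\mathbb EF=O(T/\ell)$.

**Proof:** Order the players by decreasing $e_j$, breaking ties in a fixed way. In a deficit round $t$, let $j_t$ be the first guest in this order, and let $\alpha_t$ be her credited age. There are fewer than $K$ owners, so $j_t$ is among the first $K$ players present, and this set is deterministic. By Lemma 2, the expected number of rounds in which $j_t$ has been misled is $O(T/\Lambda)$.

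Discard these rounds, and the $O(xH)$ rounds $t$ with an entry in $[t-H,t]$ or a departure in $[t,t+w]$. Let $\mathcal D$ be the set of remaining deficit rounds. Let $\mathcal S\subseteq\mathcal D$ contain those in which $j_t$ starts a call that seats her.

An undisturbed call on arm 1 either seats her at once or leads, with probability at least $1/(K\ell)$, to a closing knock on a free arm. By Lemma 3, a round $t\in\mathcal D$ lies in $\mathcal S$ with conditional probability at least $\pi_t\ell/(K\alpha_t)$. Therefore
$$\mathbb E|\mathcal D|\le\mathbb E\sum_t(1-\pi_t)+\frac K\ell\,\mathbb E\sum_{t\in\mathcal S}\alpha_t .$$
By (1) and Lemma 5, it suffices to show that $\sum_{t\in\mathcal S}\alpha_t\le2KT$.

A player's *wait* is the interval of rounds that she starts as a guest. Each wait contains at most $K$ rounds of $\mathcal S$. Indeed, let $t^*$ be the last of them. The corresponding players $j_t$ are distinct and leave no earlier than the waiting player. So all are present at $t^*$, and all are owners at $t^*+w$.

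For $t\in\mathcal S$, the guest $j=j_t$ has not been misled. She made no call in her first $H$ rounds, and owners relay only true ages reported in the last $H$ rounds. Hence $\alpha_t\le t-s_g+1$ for some player $g$, possibly $j$ herself, whose wait meets $[s_j,t]$.

Fix a round $u$ that lies in some interval $(t-\alpha_t,t]$ with $t\in\mathcal S$. Let $u_1$ be the latest end of a wait containing $u$, and $u_2$ the latest end of a wait containing $u_1$. For every such $t$, the previous paragraph gives $s_{j_t}\le u_1$, and hence $t\le u_2$. Each of $[u,u_1]$ and $[u_1,u_2]$ lies in a single wait. So $u$ belongs to at most $2K$ of the intervals, and their total length is at most $2KT$. ∎

**Proof of Theorem 1:** Substitute Lemmas 5 and 6 into Lemma 4. ∎

### Proof of Theorem 2

We reset the notation as follows:
$$\Lambda=\log T,\quad \ell=\log\Lambda,\quad \rho=\lceil\Lambda^3\rceil,\quad d=\log_2\rho,\quad g=\Big\lfloor\Big(\frac{\Lambda}{2\log\rho}\Big)^{1/K}\Big\rfloor,$$
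$$D=\lceil40\Lambda\rceil,\qquad M=\lceil\Lambda^6\rceil,\qquad \sigma=\lceil2\Lambda\rceil .$$
A player's *pattern* $B$ is the set of pairs $(u,k)$ such that, if all her pulls collide, she pulls arm $k$ at *offset* $u\ge0$ from her entry round. Patterns are i.i.d. across players. A player is *blind* until her first clear pull, and she follows her pattern while blind.

**Lemma 7.** *There are a constant $p=p(K)>0$, integers $a\ge1$ and $\rho a\le a'\le\sqrt T$, distinct arms $k_1,\dots,k_m$, a set $S\subseteq\{k_1,\dots,k_m\}$, and a set $\mathcal E$ of patterns of probability at least $p$, such that for every $B\in\mathcal E$:*

1. *the arms used at offsets below $a$ are $k_1,\dots,k_m$, first used in this order;*
2. *the set of arms used at offsets in $[a,a')$ is $S$;*
3. *each arm of $S$ is used at $\gamma=\lceil pg\rceil$ marked offsets in $[a,a')$, any two of which differ by a factor greater than $\rho$.*

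**Proof:** Arrange the intervals $[\rho^i,\rho^{i+1})$, $0\le i<g^K$, in order as the leaves of a $g$-ary tree of height $K$. Identify each node with the union of its leaves, and choose a uniformly random leaf.

If $B$ has no pull in this leaf with probability at least $1/2$, the same holds for some fixed leaf. Take that leaf as $[a,a')$, with $S=\emptyset$.

Otherwise, with probability at least $1/2$, the arms used in the nodes from the leaf to the root form $K+1$ nested nonempty subsets of $[K]$. Two consecutive subsets must be equal. Put $\kappa=1/(K2^{K+1})$. By averaging, there are a fixed node $I$ and a set $S\ne\emptyset$ such that $I$ and a random child of $I$ both use exactly $S$ with probability at least $\kappa$. So, with probability at least $\kappa/2$, the node $I$ and at least $\kappa g/2$ of its children use exactly $S$. Call these children *full*.

Split the children into $O(1)$ consecutive groups of size at most $\lceil\kappa g/8\rceil$. Restrict to the group most likely to contain the first full child. Let $a$ be the end of this group, and $a'$ the end of $I$. All of $S$ is used before $a$, and at least $\kappa g/4$ full children come after $a$. Alternate ones among them supply the marked offsets.

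In both cases, finish by restricting to the most likely order of first uses before $a$, and take $p$ small enough. ∎

In the schedules below, players enter according to Poisson processes. With their patterns attached, they still form a Poisson process. The *mass* of a set of potential players is the expected number of actual players in it. A *slot* is a pair (round, arm).

**Lemma 8.** *Let $\Omega$ be a set of slots, each labelled light or heavy. Assign to each $z\in\Omega$ a fixed set of potential players, its guards, whose patterns pull $z$ during their stay. Assume:*

- *(J1) The pattern pulls of a guard of $z$ that precede $z$ lie in $\Omega$, and at most $4M$ of them are light.*
- *(J2) The guards of a heavy slot have mass at least $D$. Those of a light slot have mass at most $\Lambda^2$.*
- *(J3) For every set $Q$ of at most $2\sigma$ light slots, the union of their guard sets has mass at least $20\ell|Q|$.*

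*Then, whatever other players are present, all heavy slots have collisions with probability $1-o(1)$. Each light slot has a collision with probability $1-o(1)$, uniformly over the slots.*

**Proof:** Using auxiliary random marks, thin each heavy guard set to mass exactly $D$. By a union bound, with probability $1-o(1)$ every heavy slot has more than $2\sigma$ actual guards. We work on this event.

Call $z\in\Omega$ a *hole* if fewer than two of its guards are blind at the start of its round. Every other slot of $\Omega$ has a collision. If a guard of a hole $z$ is no longer blind, her first clear pull was at an earlier slot of $\Omega$. That slot is also a hole, and we call it a *parent* of $z$.

A set $Q$ of holes that is closed under taking parents has at most $2|Q|$ actual guards. This is because each slot of $Q$ accounts for at most one blind guard and at most one first clear pull. Let $Q(z)$ be the smallest closed set containing $z$. For a heavy hole, we get $|Q(z)|>\sigma$.

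A *witness* with root $z\in\Omega$ and $j$ edges is an ordered rooted tree of distinct slots whose non-root nodes are light. Its edges carry distinct actual players. The player on an edge guards the upper slot, and her pattern contains the lower slot at an earlier round. Let $Q$ be either the set of non-root nodes or, if $z$ is light, the set of all nodes. We require that $|Q|\le2\sigma$ and that $Q$ have at most $2|Q|$ actual guards.

We count witnesses by the Mecke formula [15, Thm. 4.4]. For a Poisson process $\Pi$ of intensity $\nu$ and a function $f\ge0$, it states that
$$\mathbb E\sum_{y_1,\dots,y_j\in\Pi\text{ distinct}}f(y,\Pi)=\int\mathbb Ef\Big(y,\Pi+\sum_i\delta_{y_i}\Big)\,d\nu^{j}(y).$$
There are at most $4^j$ tree shapes. By (J1) and (J2), each edge contributes a factor of at most $4M\Lambda^2$. Adding points cannot reduce the number of guards. So by (J3), the last requirement has probability at most
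$$\Pr\big[\mathrm{Poisson}(20\ell|Q|)\le2|Q|\big]\le\Lambda^{-10|Q|}.$$
For a given root and a given choice of $Q$, the expected number of witnesses with $j$ edges is thus at most
$$(16M\Lambda^2)^j\Lambda^{-10|Q|}\le2^{-j}\Lambda^{-10(|Q|-j)}.\tag{3}$$

Suppose some hole has $|Q(z)|>\sigma$, and take an earliest one. For each of its parents $z'$, the set $Q(z')$ has at most $\sigma$ slots, all light. The union of these sets has at least $\sigma$ slots. Adding them one at a time gives a closed set $Q$ with $\sigma\le|Q|<2\sigma$. A spanning tree of $Q\cup\{z\}$ along parent links is then a witness. By (3), this has probability at most $KT\,2^{1-\sigma}=o(1)$.

If there is no such hole, then no heavy slot is a hole, and each light hole $z$ is the root of a witness with $Q=Q(z)$. For a given $z$, (3) bounds the probability of this by $2\Lambda^{-10}$. ∎

The next lemma uses the standard recursion for the number of edges in a subgraph of the hypercube.

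**Lemma 9.** *Consider a graph on $v\le\rho$ integers in which any two different edge lengths differ by a factor greater than $\rho$. It has at most $\frac12v\log_2v$ edges.*

**Proof:** Split the vertices at a largest gap $\Gamma$ between consecutive ones, into parts of sizes $v_1\le v_2$. Crossing edges have lengths in $[\Gamma,v\Gamma]$, so they all have the same length. Hence there are at most $v_1$ of them. Conclude by induction, using $v_1\log_2v_1+v_2\log_2v_2+2v_1\le v\log_2v$. ∎

**Proof of Theorem 2:** It suffices to give a random schedule, independent of the players' coins, with expected regret $\Omega(T)$ and $O(T\ell^3\Lambda^{-1/K})$ expected players. Since regret lies in $[0,KT]$, Markov's inequality then yields a fixed schedule. Fix the objects given by Lemma 7.

*Shields.* To *shield* an interval $J$ of $a$ rounds, let players enter at rate $D/p$ per round during $J$ and the preceding $Ka$ rounds. Each stays for $a$ rounds. Declare $(t,k_i)$ heavy if $t$ is in $J$ or in the preceding $(K-i)a$ rounds. Its guards are the shield players with $B\in\mathcal E$ whose first pattern pull of $k_i$ falls in round $t$. They have mass at least $D$.

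A guard's earlier pulls are on arms $k_l$ with $l<i$, fewer than $a$ rounds before. So they are heavy too. A shield uses $O(a\Lambda)$ players in expectation.

**Case $S=\emptyset$.** Shield an interval $J$. Let one more player enter in its first round and stay for $a'$ rounds. By Lemma 8, with probability at least $p/2$ she has $B\in\mathcal E$ and remains blind throughout $J$. She is then alone and idle for at least $a'-2a\ge a'/2$ rounds. Repeating this construction in disjoint intervals of length $a'+Ka$ gives regret $\Omega(T)$ with $O(T\Lambda/\rho)$ players.

**Case $S\ne\emptyset$.** Divide time into *frames* of $a$ rounds. Let $W$ be the set of frames within $a'+(3K+3)a$ rounds of the middle third of $[T]$. All players below will enter and leave within $[T]$.

*Step 1: choosing bursts.* Choose each frame in the middle third independently with probability $\eta=4d/(p\gamma)=o(1)$. For $k\in S$ and $v\ge1$, let $\omega_{k,v}$ be the probability that $B\in\mathcal E$ and $B$ has a marked offset for $k$ in $[va,(v+1)a)$. Such an interval holds at most one marked offset for $k$, so $\sum_v\omega_{k,v}\ge p\gamma$. Call a frame $f\in W$ *covered* if
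$$\sum_v\omega_{k,v}\,\mathbf 1\{f-v\text{ is chosen}\}\ge2d\qquad\text{for all }k\in S.$$
Except for $O(a'/a)$ boundary frames, each sum has mean at least $4d$. By Chernoff's bound it is below $2d$ with probability at most $e^{-d/2}\le\Lambda^{-2}$. Fix an outcome with $O(\eta T/a)$ chosen frames and $O(\Lambda^{-2}T/a)$ uncovered frames.

*Step 2: populations and targets.* For $1\le i\le m+1$, let $Z_i$ be the set of frames within $3(m+1-i)+1$ frames of a chosen one. Population $i$ enters during $Z_i$ at rate $r=80K\ell/p$ per round, and its members stay for $a'$ rounds.

For $B\in\mathcal E$ and $i\le m$, the *$i$-route* is the pattern up to and including its first pull of $k_i$. The $(m+1)$-route is the pattern before offset $a'$. There are two kinds of *target* slots:

- *early targets* $(t,k_l)$, where $t$ is within $3(m+1-l)$ frames of a chosen frame;
- *late targets* $(t,k)$, where $k\in S$ and $t$ is in a frame of $W$.

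Consider an $i$-route started within one frame of $Z_i$. All its pulls are targets, except possibly the last one when $i\le m$. Indeed, those at offsets below $a$ use arms $k_l$ with $l<i$ and lie within $3(m+2-i)$ frames of a chosen frame, so they are early targets. The others are late targets.

*Step 3: escorts.* A route may have too many pulls for (J1). We add a few players that make almost all of these pulls heavy. Fix $i$, and put $h=\lceil6\log(KT)\rceil$.

Give mass $\Pr(B)/h$ to each pair $(s,B)$, where $s$ is a round of $Z_i$ and $B\in\mathcal E$ is a pattern truncated at offset $a'$. Process the rounds in order. A pair is *alive* while fewer than $M$ of its route pulls so far have been at unprotected slots. A slot is *protected* if the alive pairs whose routes pull it have mass at least $D$. This construction is deterministic.

Each unprotected slot is pulled by alive pairs of mass less than $D$, and a pair that dies has made $M$ such pulls. So the pairs that die have mass at most $KTD/M$. For $f\in Z_i$, let $\mathcal E_{i,f}$ contain the patterns of $\mathcal E$ that die for at most $a/4$ of the entry rounds in $f$. Then
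$$\sum_{f\in Z_i}\Pr(\mathcal E\setminus\mathcal E_{i,f})\le\frac{4hKTD}{Ma}=O(\Lambda^{-4}T/a).\tag{4}$$

For $B\in\mathcal E_{i,f}$, call a route pull $(u,k)$ *exposed* if more than half of the slots $(s+u,k)$, $s\in f$, are unprotected. An exposed pull is unprotected for at least $a/4$ entry rounds whose pairs never die. Each such pair has fewer than $M$ unprotected pulls. So $B$ has at most $4M$ exposed pulls.

Now shift the protected set in time by $h$ independent uniform elements of $\{-a,\dots,a\}$. Suppose a slot lies in a window of $a$ consecutive slots on one arm, at least half of which are protected. Each shift covers this slot with probability at least $1/6$. Since $KT(5/6)^h<1$, we can fix shifts that cover all such slots.

For each shift, add *escorts* who enter at rate $1/h$ on the shifted copy of $Z_i$ and stay for $a'$ rounds. Declare the shifted protected slots heavy, with the corresponding alive escorts as guards. These guards have mass at least $D$ and fewer than $M$ earlier pulls that are not heavy. Moreover, every member of population $i$ who enters in frame $f$ with $B\in\mathcal E_{i,f}$ now has at most $4M$ route pulls that are not heavy. Call such a member *good*.

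*Step 4: guards for the targets.* For an early target $(t,k_l)$, take the good members of population $l$ whose routes end there. If $t$ is in frame $f$, they enter in frame $f$ or $f-1$, and both frames are in $Z_l$. Their mass is at most $r$ and at least
$$r\big(p-\Pr(\mathcal E\setminus\mathcal E_{l,f})-\Pr(\mathcal E\setminus\mathcal E_{l,f-1})\big).$$
By (4), this is at least $rp/2$ outside $O(\Lambda^{-4}T/a)$ frames.

For a late target $(t,k)$, take the good members of population $m+1$ with a marked pull there. Their mass is at most $r\gamma\le\Lambda^2$. If $t$ is in frame $f$, a marked offset in $[va,(v+1)a)$ corresponds to entry in frame $f-v$ or $f-v-1$. Both are in $Z_{m+1}$ when $f-v$ is chosen. In a covered frame the mass is therefore at least $r(2d-\epsilon_{k,f})$, where
$$\epsilon_{k,f}=\sum_v\ \sum_{f'\in\{f-v,\,f-v-1\}\cap Z_{m+1}}\Pr\big[B\in\mathcal E\setminus\mathcal E_{m+1,f'},\ B\text{ has a marked offset for }k\text{ in }[va,(v+1)a)\big].$$
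By (4), $\sum_f\epsilon_{k,f}=O(\gamma\Lambda^{-4}T/a)$. So the mass is at least $rd$ outside $O(\Lambda^{-2}T/a)$ frames.

Shield all exceptional frames. Let $\Omega$ consist of the heavy slots and the targets, and label a target light if it has not been declared heavy. Keep one guard set for each slot, using a heavy one whenever available. Steps 2–4 give (J1) and (J2).

*Step 5: checking (J3).* A set $Q$ of at most $2\sigma$ light slots has a subset $Q'$, of size at least $|Q|/(2K)$, whose slots share an arm and a kind of guard set. For early targets the guard sets are disjoint, so their union has mass at least $rp|Q'|/2$.

For late targets, fix a pattern $B$. Join the integers $t$ and $s$ if a member with pattern $B$ who enters in round $s$ guards a slot of $Q'$ in round $t$. Let $e(B)$ be the number of edges, and $N(B)$ the number of entry rounds involved. The graph has at most $|Q'|+N(B)\le2\sigma(\gamma+1)\le\rho$ vertices, and its edge lengths are marked offsets. Lemma 9 gives
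$$e(B)\le\tfrac d2\big(|Q'|+N(B)\big).$$
By Step 4, $\mathbb Ee(B)\ge d|Q'|$. So the union of the guard sets has mass $r\,\mathbb EN(B)\ge r|Q'|$. In both cases the mass is at least $rp|Q|/(4K)=20\ell|Q|$, which is (J3).

*Step 6: conclusion.* By Lemma 8, each round in the middle third has a collision with probability $1-o(1)$. Such a round earns at most $\min(N_t,K)-1$. Hence the expected regret is at least $T/4$. The populations and escorts use $O(r\eta T)$ players in expectation, and the shields use $O(T/\Lambda)$. The total is $O(T\ell^2/g)=O(T\ell^3\Lambda^{-1/K})$. ∎
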